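# Conditional Smoothed Hardness of Counting Sources in Nearly Full Unbalanced Arrays under False-Alarm Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensors of an array have unequal and unknown noise levels, the number of sources cannot be read off the eigenvalues of the correlation matrix, and information theoretic criteria call for a multi-dimensional search. The underlying problem, minimum rank factor analysis, is NP-hard. This leaves open whether the search is still needed when the steering vectors are in general position.

In this paper the question is studied for $p$ sensors with noise levels in a fixed range, and $q$ Gaussian sources whose arbitrary bounded steering matrix receives a random perturbation of size $\sigma$. An estimator must return $q$ for most perturbations, and must control its probability of over-estimation in every bounded scenario, perturbed or not. A penalized likelihood estimator is shown to do so with $\mathrm{poly}(p,1/\sigma)$ snapshots whenever $q\le p-2\sqrt p$. The main result is that, if local pseudorandom generators with polynomial stretch exist, then for every fixed $\varepsilon>0$ no estimator does so in time $\mathrm{poly}(p,1/\sigma)$ when $q\ge p-p^{1-\varepsilon}$. Under this assumption and these requirements, $O(\sqrt p)$ spare sensors suffice with a search, and $p^{1-o(1)}$ are needed without one.

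## I. Introduction

### A. Motivation

In spatially white noise, the estimator of Wax and Kailath [1] counts up to $p-1$ sources with one eigenvalue decomposition. With unequal noise levels it over-estimates. Fishler and Poor [2] restored consistency by including the noise levels in the likelihood, at the price of a multi-dimensional search. Their goal was an estimator that needs no prior knowledge of the steering vectors, does not over-estimate, and has low complexity. They proposed an alternating iteration, whose analysis shows only that the fitting error does not increase. The present paper asks for how many sources these goals are compatible.

The model is the complex form of factor analysis. Counting parameters gives the Ledermann bound [3], which here reads $q\le p-\sqrt p$. In the real case, generic parameters below the corresponding bound are identifiable [4]. Known efficient methods need more:

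- Rank tests on off-diagonal blocks [5], [6] handle generic steering matrices, but stop at $q=p/2$.
- Minimum trace factor analysis [7] and its relatives [8], [9] are guaranteed to succeed under incoherence conditions that force $q<p/2$.
- For a uniformly random real signal subspace, minimum trace factor analysis recovers the model with $p-q$ of order $\sqrt p$. This follows from [7] and the recent proofs of the ellipsoid fitting conjecture, among them [10]–[12].

In the other direction, Tunçel, Vavasis and Xu [13] proved that minimum rank factor analysis and an approximate version of it are NP-hard. Their instances are highly structured, whereas the response of a physical array is never exactly structured. It is natural to hope that a small random perturbation of the steering matrix removes the difficulty. This is the setting of smoothed analysis [14], and for overcomplete tensor decomposition the hope is justified [15].

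Worst-case hardness does not settle the matter. It extends to a perturbation of size $\sigma$ as long as the perturbation is lost in the sampling error. An estimator with $\sigma^{-100}$ snapshots, however, measures the perturbation accurately and may exploit it.

It will be shown, under a standard cryptographic assumption, that when $q\ge p-p^{1-\varepsilon}$ no polynomial number of snapshots helps an efficient estimator that must control over-estimation. To our knowledge this is the first such smoothed hardness result for factor analysis. The closest result in spirit is that of Daniely, Srebro and Vardi [16], who used local pseudorandom generators to prove smoothed hardness of learning neural networks.

### B. Problem Formulation

An array of $p$ sensors delivers independent snapshots
$$x(t)=As(t)+n(t),\qquad t=1,\dots,N,$$
where $A\in\mathbb C^{p\times q}$, and $s(t)\sim\mathcal{CN}(0,I)$ and $n(t)\sim\mathcal{CN}(0,D)$ are independent. The source correlations are absorbed into $A$, and $D$ is diagonal and positive definite. Both are unknown. The correlation matrix is $R=AA^H+D$, and $\hat R$ is its empirical version. The number of spare sensors is $m=p-q$.

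Let $\mathcal R_k$ be the set of correlation matrices produced by at most $k$ sources. We write $\|\cdot\|$ for the spectral norm and $s_j(\cdot)$ for the $j$th largest singular value, taken to be zero beyond the rank. A scenario $(A,D)$ is *admissible* if $\|A\|\le2$ and $\frac13I\preceq D\preceq3I$. Throughout, $G$ is a matrix of independent $\mathcal{CN}(0,1)$ entries.

**Definition 1.** Let $q=q(p)$ satisfy $1\le q<p$. An estimator $\hat q$ *counts $q$ sources* if there is a constant $\gamma\ge1$ such that the following hold for all large $p$, all $0<\sigma\le1/p$ and all $N\ge(p/\sigma)^\gamma$.

- **(F) False alarms.** In every admissible scenario, with any number $k$ of sources, $\mathrm P(\hat q>k)\le1/3$.
- **(C) Correct decision.** For every admissible $(A_0,D)$ with $q$ columns, $\mathrm P(\hat q=q)\ge2/3$ in the scenario $(A_0+\sigma G,D)$. The probability is over $G$ and the snapshots.

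Requirement (F) formalizes the robustness sought in [2]. It is weaker than the original convention of smoothed analysis, under which an algorithm is correct on all inputs and only its running time is averaged. In an unfavorable scenario the estimator is free to give up and return $0$.

An estimator or test is *efficient* if it is computed by randomized Boolean circuits of size polynomial in $p$ and $N$, acting on the binary digits of the snapshots. This includes every polynomial-time algorithm, whether spectral, iterative or based on convex programming. The estimator may depend on $\sigma$ and on the sequence $q(p)$.

### C. Information Theoretic Criteria and the Computational Assumption

Up to a term that does not depend on $R'$, the negative log-likelihood of a candidate $R'$ is $N\,d(\hat R,R')$, where
$$d(\hat R,R')=\operatorname{Tr}(R'^{-1}\hat R)-\log\det(R'^{-1}\hat R)-p .$$
Our benchmark is the estimator of [2] with a heavier penalty, of the kind introduced in [17]:
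$$\hat q_{\rm ITC}=\arg\min_{0\le k<p}\Big\{N\inf_{R'\in\mathcal R_k}d(\hat R,R')+k\sqrt N\Big\}.\tag{1}$$

The lower bound rests on the existence of local pseudorandom generators with polynomial stretch.

**Assumption 1.** There are constants $r_0$ and $\eta>0$, and maps $\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\eta}\rceil}$, with two properties. Each output bit depends on at most $r_0$ input bits. Every family of polynomial-size circuits distinguishes the image of a uniform input from a uniform string with advantage $\lambda^{-\omega(1)}$.

The assumption originates in Goldreich's candidate function [18] and is widely used in cryptography [19], [20]. Composing the generator a constant number of times gives any fixed polynomial stretch, still with constant locality.

### D. Organization of the Paper

Section II establishes what can be achieved with and without a search. Section III states the hardness theorem and describes the construction behind it. Section IV contains concluding remarks. The proofs are given in the appendices.

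## II. Identifiability and Consistency in the Smoothed Model

### A. Identifiability

A finite number of snapshots can determine $q$ only if $R$ is separated from every model with fewer sources. The following lemma provides a polynomial separation, with twice the number of spare sensors in the Ledermann bound.

**Lemma 1.** *Let $1\le q\le p-2\sqrt p$ and $0<\sigma\le1/p$, and let $(A_0,D)$ be admissible. With probability $1-o(1)$ as $p\to\infty$, uniformly in these parameters, the correlation matrix $R$ of $(A_0+\sigma G,D)$ satisfies*
$$\|R-R'\|>(\sigma/p)^{15}\qquad\text{for all }R'\in\mathcal R_{q-1}.$$

*Proof:* See Appendix A.

No incoherence is required of $A_0$, and the competing model may have any noise levels.

### B. Consistency

Split the array into groups of $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$ sensors. Let $\hat q_{\rm SPLIT}$ be the number of singular values of their empirical cross-correlation matrix that exceed $N^{-1/4}$. This is the classical rank test [5], [6], and it involves no search.

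**Theorem 1.** *In the sense of Definition 1, $\hat q_{\rm ITC}$ counts $q$ sources if $q\le p-2\sqrt p$, and $\hat q_{\rm SPLIT}$ counts $q$ sources if $q\le p/2$.*

*Proof:* See Appendix B.

Thus, for $q\le p-2\sqrt p$, any obstacle to counting with polynomial resources is computational.

## III. The Hardness of Counting Sources

### A. The Main Result

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $0<\varepsilon<1$, and let $p-p^{1-\varepsilon}\le q<p$. Then no efficient estimator counts $q$ sources in the sense of Definition 1.*

*More precisely, for every $\gamma\ge1$ there are $\sigma=p^{-\Theta(1)}\le1/p$ and two random scenarios with the following properties.*

1. *The first is $(A_0+\sigma G,I)$, where $A_0$ is a random $p\times q$ matrix, independent of $G$, whose singular values are all $1+o(1)$.*
2. *The second is admissible and has at most $p-p^{1-\varepsilon/2}$ sources.*
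3. *For every efficient test applied to $N=\lceil(p/\sigma)^\gamma\rceil$ snapshots, the acceptance probabilities in the two scenarios differ by $o(1)$.*

*Proof:* See Appendix E.

The first scenario is as benign as it could be: its noise is white, and its sources are strong and nearly orthogonal. When $q\le p-2\sqrt p$, Lemma 1 shows that, with high probability, it is separated from all smaller models. Nevertheless, no efficient test can rule out that unequal noise levels explain the data with far fewer sources.

### B. Pseudorandom Correlations from Unknown Noise Levels

A Hermitian matrix with zero diagonal is called *hollow*, and $\operatorname{off}(X)$ denotes $X$ with its diagonal set to zero. Let $U_n$ be the hollow $n\times n$ matrix whose entries above the diagonal have independent real and imaginary parts, uniform on $[0,1]$. It is always independent of the terms to which it is added. When matrices of different sizes are added, the smaller is placed in the upper left corner.

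Consider sequences of random matrices $X$ and $Y$ of size polynomial in $n$. We write $X\approx Y$ if, for every sequence of deterministic shifts $Z$, every polynomial-size circuit family reading the digits of $X+Z$ or $Y+Z$ has distinguishing advantage $o(1)$. This relation is transitive and holds whenever the total variation distance is $o(1)$. It is preserved by adding or adjoining an independent random matrix, since that matrix can be fixed by averaging.

The first step shows that $n^{1+\varepsilon}$ secret diagonal entries can imitate order $n^2$ independent continuous correlations.

**Lemma 2.** *Under Assumption 1, for every $0<\varepsilon<1$ there is a constant $c_1>0$ with the following property. Let $n^{1+\varepsilon}\le n'\le n^2$, and let $\rho\le\tau\le1$ be powers of two with $\log(1/\rho)=O(\log n)$. For large $n$ there are a deterministic $B_0\in\mathbb C^{n\times(n'-n)}$, a deterministic hollow $C_0$, a random diagonal $\Gamma$ with entries in $\{\frac12,1\}$, and a random hollow $Y$, such that*
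$$\operatorname{off}\!\big(B_0(\Gamma-C_0)^{-1}B_0^H\big)+\rho U_n\ \approx\ Y+\tau U_n,\tag{2}$$
*with $\|C_0\|\le1/n$, $\|B_0\|^2\le n^{c_1}\tau$ and $\|Y\|\le n^{c_1}\tau$.*

*Proof:* See Appendix C.

Schur complements were used in [13] to turn unknown diagonal entries into unknown off-diagonal ones. Here each secret entry must serve many correlations at once. This is arranged by routing the correlations along straight lines in a high-dimensional lattice, in the tradition of Behrend's construction and its graph-theoretic descendants [21]–[23]. Pseudorandom matrices computed by small linear networks were introduced, as trapdoored matrices, in [24], [25]. The hybrid argument, and the masking of small errors by uniform noise, are standard cryptographic tools.

### C. Enlarging the Scale of the Randomness

Lemma 2 randomizes only the correlations among the first $n$ sensors. A smoothed scenario must also have random couplings to the auxiliary sensors, and these leak $\Gamma$. The leakage is of order $\tau^{3/2}$, up to a fixed power of $n$, so randomness of size $\tau^{4/3}$ on the first $n$ sensors conceals it.

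**Lemma 3.** *Under Assumption 1, for every $0<\varepsilon<1$ there is a constant $c_0>0$ with the following property. Let $n^{1+\varepsilon}\le n'\le n^2$, and let $\tau\le n^{-c_0}$ be a power of eight with $\log(1/\tau)=O(\log n)$. For large $n$ there are a random $n'\times n'$ matrix $P\succeq0$ of rank $n'-n$ and a random hollow $J$ such that*
$$\operatorname{off}(P)+\tau^{4/3}U_n\ \approx\ J+\tau U_{n'}.\tag{3}$$
*Moreover, $\|J\|$ and $\|P-\operatorname{diag}(0_n,\Gamma)\|$ are $O(1/n)$, with $\Gamma$ as in Lemma 2.*

*Proof:* See Appendix D.

The point of (3) is that it can be iterated. It turns fine randomness on a subarray into coarser apparent randomness on a slightly larger array, and it adds exactly one source per added sensor. The entire larger array, auxiliary sensors included, then serves as the subarray for the next step.

After $L$ steps the number of spare sensors has not decreased, while a perturbation of size $\tau^{(4/3)^L}$ looks like one of size $\tau$. For a large constant $L$, the original perturbation is invisible in the snapshots and can be dropped. This is how an arbitrary exponent $\gamma$ is defeated.

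## IV. Summary and Concluding Remarks

The counting of sources in unknown unequal noise has been examined for randomly perturbed steering matrices, subject to false-alarm control in all admissible scenarios. A likelihood search needs only $2\sqrt p$ spare sensors. Under Assumption 1 an efficient estimator needs $p^{1-o(1)}$, and this exponent is optimal because $\lceil p/2\rceil$ spare sensors suffice for the split-array test.

The result has limits. The nominal steering matrix is adversarial, and $\sigma$ is a small inverse polynomial depending on $\varepsilon$ and $\gamma$. The range $p/2<q<p-p^{1-o(1)}$ is not settled. Finally, the proof uses (F) in an essential way. It does not exclude a heuristic that finds the model in most perturbed scenarios while over-estimating, without warning, in others. Whether such a heuristic exists is a natural question for further work.

## Appendix A: Proof of Lemma 1

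Put $A=A_0+\sigma G$ and
$$j=\lfloor m/2\rfloor,\qquad \delta=\sigma/p^2,\qquad \nu=\delta^3/100,\qquad \zeta=(\sigma/p)^{15}.$$

A complex Gaussian variable of variance $\sigma^2$, with any mean, has modulus at most $t$ with probability at most $t^2/\sigma^2$. Let $A'$ consist of $n\ge q$ fixed rows of $A$. If $s_q(A')<\delta$, some column of $A'$ lies within $\sqrt q\,\delta$ of the span of the others. Hence
$$\mathrm P\big(s_q(A')<\delta\big)\le q\,(q\delta^2/\sigma^2)^{n-q+1}\le p^{1-3(n-q+1)}.\tag{4}$$
By a union bound over at most $p^j$ sets of rows, the following event has probability $1-o(1)$: $\|A\|\le3$, and $s_q(A')\ge\delta$ for every $A'$ obtained by deleting at most $j$ rows. We work on this event.

Suppose that $\|R-R'\|\le\zeta$ for some $R'\in\mathcal R_{q-1}$ with noise matrix $D'$. The entries of $D-D'$ lie in $[-13,3]$. Round them to multiples of $\zeta$, obtaining one of at most $(20/\zeta)^p$ diagonal matrices $\Delta$. Then $H=AA^H+\Delta$ has $s_q(H)\le2\zeta$. Thus $\|HV\|\le2\zeta$ for some $V$ with $m+1$ orthonormal columns.

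*Step 1: more than $j$ entries of $\Delta$ exceed $\delta^2/2$ in modulus.* Otherwise, delete the corresponding rows of $H$. What remains is within $\delta^2/2$ of $A'A^H$, so $s_q(H)\ge\delta^2/2>2\zeta$, a contradiction. Fix a set $\mathcal I$ of $j$ such entries, and let $A'$ be $A$ without these rows.

*Step 2: $s_j(A^HV)\ge\nu$.* Otherwise $|A^Hw|<\nu$ for all unit vectors $w$ in a subspace of the range of $V$ of dimension $m+2-j$. The range of $A'$ has codimension $m-j$, so one such $w$ has $w_{\mathcal I^c}$ in that range. Now $|\Delta w|\le2\zeta+3\nu\le4\nu$, which gives $|w_{\mathcal I}|\le8\nu/\delta^2=0.08\,\delta$. Therefore
$$|A^Hw|\ge\delta|w_{\mathcal I^c}|-3|w_{\mathcal I}|\ge0.68\,\delta>\nu,$$
a contradiction.

*Step 3: selecting columns.* Let $X$ be the $q\times j$ matrix of leading left singular vectors of $A^HV$. Choose the set $\mathcal J$ of $j$ rows that maximizes $|\det X_{\mathcal J}|$. By Cramer's rule the entries of $XX_{\mathcal J}^{-1}$ have modulus at most one, so $\|X_{\mathcal J}^{-1}\|\le p$. The matrix $B$ formed by the columns $\mathcal J$ of $A$ therefore satisfies $s_j(B^HV)\ge\nu/p$.

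Let $H'=H-BB^H$. It agrees with $H$ on the vectors in the range of $V$ that are orthogonal to $B$. Hence it has at least $m+1-j$ eigenvalues of modulus at most $2\zeta$. Let $\Pi$ project onto eigenvectors of its $m+1-j$ eigenvalues of least modulus, with ties broken by a fixed rule. Since
$$\Pi B(B^HV)=\Pi HV-\Pi H'V$$
has norm at most $4\zeta$, we obtain
$$\|\Pi B\|\le4p\zeta/\nu.\tag{5}$$

*Step 4: a union bound.* We bound the unconditional probability of (5). For fixed $\Delta$ and $\mathcal J$, the projection $\Pi$ depends only on the columns outside $\mathcal J$, so it is independent of $B$. Since $2j(m+1-j)\ge m^2/2\ge2p$, the event (5) has probability at most $(4p\zeta/(\nu\sigma))^{2p}$. Summing over $\Delta$ and $\mathcal J$ gives at most
$$\Big(\frac{40}{\zeta}\Big)^p\Big(\frac{400\,p^7\zeta}{\sigma^4}\Big)^{2p}\le\big(10^7\sigma^7/p\big)^p=o(1).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

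Take $\gamma=64$. The expectation of $\|R^{-1/2}\hat RR^{-1/2}-I\|_F^2$ is $p^2/N$. With probability at least $1-1/p$ this quantity is therefore at most $p^3/N$, and we work on that event. We may also assume $\|R\|\le12$. This always holds in (F), and holds with probability $1-o(1)$ in (C). Consequently $\|\hat R-R\|<N^{-1/4}$.

Since $x-1-\log x\le(x-1)^2$ for $x\ge\frac12$, we have $Nd(\hat R,R)\le p^3<\sqrt N$. Hence (1) does not over-estimate.

If (1) under-estimates, some $R'\in\mathcal R_{q-1}$ has $d(\hat R,R')\le2p/\sqrt N$. All eigenvalues of $R'^{-1}\hat R$ are then $1+O(\sqrt p\,N^{-1/4})$. Thus
$$\|R'-R\|=O(\sqrt p\,N^{-1/4})=o\big((\sigma/p)^{15}\big),$$
which has probability $o(1)$ by Lemma 1.

For $\hat q_{\rm SPLIT}$, the true cross-correlation matrix is $A_1A_2^H$, where $A_1$ and $A_2$ are the two groups of rows of $A$. Its rank is at most the number of sources, which gives (F). If $q\le p/2$, then (4) gives $s_q(A_1A_2^H)\ge\sigma^2/p^4>2N^{-1/4}$ with probability $1-o(1)$, which gives (C). $\blacksquare$

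## Appendix C: Proof of Lemma 2

The following geometric lemma will be needed.

**Lemma 4.** *Fix an integer $T\ge2$ and $\varepsilon>0$. There are constants $K$ and $0<\kappa\le1$ such that, for every $n$, some Euclidean space contains points $z_1,\dots,z_n$ with these properties.*

*(a) No three are collinear, and $1\le|z_a-z_b|\le2K$ for $a\ne b$.*

*(b) The set $\mathcal Z$ of points $(T-t)z_a+tz_b$, $t=0,\dots,T$, has size $O(n^{1+\varepsilon/3})$.*

*(c) Let $\beta$ and $\beta'$ be differences of distinct points $z_a$. If $\beta'$ is not a positive multiple of $\beta$, then $|\beta'|-\langle\beta',\beta\rangle/|\beta|\ge\kappa$.*

*Proof:* Choose an integer $K\ge2$ with $\log(3T)/\log K\le\varepsilon/3$, and let $h=3+\lceil\log_Kn\rceil$. By the Minkowski–Hlawka theorem [26], $\mathbb R^h$ contains a lattice with minimum distance $1$ and covolume at most the volume of the unit ball. By averaging, some ball of radius $K$, with center $c$ say, contains at least $K^h$ lattice points. At least $K^h/(K^2+1)\ge n$ of them share the value of $\lfloor|z-c|^2\rfloor$. Take $n$ of these.

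If $z=(1-t)z'+tz''$ with $0<t<1$, then
$$|z-c|^2=(1-t)|z'-c|^2+t|z''-c|^2-|z-z'|\,|z-z''|.$$
The last product is at least $1$ for distinct lattice points, so the three integer parts cannot agree. This proves (a).

The set $\mathcal Z$ consists of lattice points in a ball of radius $TK$. By packing, $|\mathcal Z|\le(3TK)^h$, which proves (b).

For (c), let $\phi$ be the angle between $\beta$ and $\beta'$. The quantity in question is at least $1-\cos\phi$, which equals $2$ if $\phi=\pi$. Otherwise $\beta$ and $\beta'$ generate a planar lattice of minimum distance at least $1$, so $|\beta||\beta'|\sin\phi\ge\sqrt3/2$. Then $1-\cos\phi\ge\frac12\sin^2\phi\ge1/(50K^4)$. $\blacksquare$

*The generator.* Stretch a seed $\xi$ of length $\lambda=\lceil n^{\varepsilon/3}\rceil$ to $n(n-1)$ bits. Arrange them as the real and imaginary parts of numbers $g_{ab}(\xi)$, $a<b$. Each $g_{ab}$ depends only on $r$ seed positions $i_1(ab),\dots,i_r(ab)$, where $r\ge1$ is a constant. Multilinear interpolation in the variables $u_i=1+\xi_i$ gives
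$$g_{ab}(\xi)=\sum_{S\subseteq\{1,\dots,r\}}c_{ab}(S)\prod_{t\in S}u_{i_t(ab)},\tag{6}$$
with coefficients bounded by a constant.

Apply Lemma 4 with $T=r+1$, and put
$$\kappa'=\frac{\kappa}{2KT+1},\quad \Lambda=\frac{7\log_2n}{\kappa'},\quad w_{ab}=\lceil\Lambda|z_a-z_b|\rceil,\quad W=T\max_{a<b} w_{ab}.$$
Note that $2^W$ is at most a power of $n$ that does not depend on $\rho$ or $\tau$.

*One network.* Place terminal $a$ at the point $Tz_a$. The inner vertices are the tuples $(S,t,z,i)$ with $S\subseteq\{1,\dots,r\}$, $1\le t\le r$, $z\in\mathcal Z$ and $1\le i\le\lambda$. Such a vertex is placed at $z$. Its *gain* is $u_i$ if $t\in S$, and $1$ otherwise. There are $O(n^{1+2\varepsilon/3})$ inner vertices.

For every $a<b$ and every $S$, insert the path
$$a\to v_1\to\cdots\to v_r\to b,\qquad v_t=\big(S,\,t,\,(T-t)z_a+tz_b,\,i_t(ab)\big).$$
Give each of its $T$ edges the weight $2^{-w_{ab}}$, and multiply the last weight by $c_{ab}(S)$. A reversed edge has the conjugate weight. No edge belongs to two paths, because different pairs use different lines and different sets $S$ use different inner vertices.

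*A ladder of networks.* Take copies $j=0,\dots,j_*-1$ of the inner vertices and edges, where $j_*=W+\log_2(\tau/\rho)=O(\log n)$. The copies share the terminals and use independent seeds $\xi^{(j)}$. In copy $j$, multiply the weights of the edges at the terminals by $(2^j\rho)^{1/2}$. Put
$$\mu_{j,ab}=2^{j-Tw_{ab}}\rho,$$
and remove from copy $j$ the paths of all pairs with $\mu_{j,ab}<\rho$. Add isolated vertices of gain $1$ until there are $n'-n$ inner vertices.

Let $B_0$ contain the weights from terminals to inner vertices, $C_0$ the weights between inner vertices, and $\Gamma$ the reciprocal gains. Only $\Gamma$ depends on the seeds. Since $w_{ab}\ge7\log_2n$ and $2^j\rho\le2^W\tau$, we have $\|C_0\|\le1/n$ and $\|B_0\|^2\le2^W\tau$.

*The contribution of one copy.* By the Neumann series,
$$B_0(\Gamma-C_0)^{-1}B_0^H=\sum_jF_j.$$
Here $(F_j)_{ab}$ is the sum, over walks from $a$ to $b$ whose intermediate vertices are inner vertices of copy $j$, of the product of the weights and gains along the walk. By (6), the inserted paths from $a$ to $b$ contribute $\mu_{j,ab}\,g_{ab}(\xi^{(j)})$ if they were retained.

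Let $\beta=z_b-z_a$. Suppose that every step of a walk from $a$ to $b$ is a positive multiple of $\beta$. Then all its edges lie on the line through the two terminals. By Lemma 4(a) they belong to paths of the pair $ab$, so the walk is one of those paths.

Every other walk has Euclidean length at least $T|\beta|+\kappa$, by Lemma 4(c). If it has $l$ edges, its length is also at least $l$. Since $T|\beta|\le2KT$, the two bounds imply a length of at least $T|\beta|+\kappa'l$. There are at most $n^{2l}$ walks with $l$ edges. For a constant $C$, the other walks therefore contribute in modulus at most
$$2^j\rho\;2^{-\Lambda T|\beta|}\sum_{l\ge1}\big(Cn^22^{-\Lambda\kappa'}\big)^l\le2^T\mu_{j,ab}\sum_{l\ge1}(Cn^{-5})^l\le n^{-4}\mu_{j,ab}.$$
Consequently, for $a<b$,
$$(F_j)_{ab}=\mathbf 1\{\mu_{j,ab}\ge\rho\}\,\mu_{j,ab}\,g_{ab}(\xi^{(j)})+e_{j,ab},\qquad|e_{j,ab}|\le n^{-4}\mu_{j,ab}.\tag{7}$$

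*The hybrid argument.* Let $V_j$ be the hollow matrix with entries $\max(\rho,\mu_{j,ab})\,(U_n)_{ab}$ for $a<b$, and define
$$H_j=V_j+\sum_{j\le i<j_*}\operatorname{off}(F_i),\qquad 0\le j\le j_*.$$
The left side of (2) is $H_0$. We pass from $H_j$ to $H_{j+1}$ in two moves.

First, delete the errors $e_{j,ab}$. Given all the seeds, (7) shows that this shifts each uniform coordinate of $V_j$ by at most $n^{-4}$ times its range. The cost in total variation is at most $n^{-2}$.

Second, replace the bits of $g(\xi^{(j)})$ by independent uniform bits. At this point $\xi^{(j)}$ appears nowhere else. Once all other randomness is fixed, the digits of each real coordinate are a fixed function of one such bit. By Assumption 1, the move changes the acceptance probability of a polynomial-size circuit by $n^{-\omega(1)}$.

A uniform variable on $[0,\mu]$, plus $\mu$ times an independent uniform bit, is uniform on $[0,2\mu]$. For the removed pairs, $\mu_{j+1,ab}\le\rho$ and the range stays equal to $\rho$. The result of the two moves thus has the law of $H_{j+1}$. Summing over the $O(\log n)$ steps gives $H_0\approx V_{j_*}$.

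Finally, each range $\mu_{j_*,ab}$ is an integer multiple of $\tau$ and is at most $2^W\tau$. Hence $V_{j_*}$ has the law of $Y+\tau U_n$ with $\|Y\|\le2n2^W\tau$. It remains to choose $c_1$ so that $2n2^W\le n^{c_1}$. $\blacksquare$

## Appendix D: Proof of Lemma 3

Take $c_0=3c_1+30$ and apply Lemma 2 with $\rho=\tau^{4/3}$. Let $E$ be an independent copy of $\tau U_{n'}$, partitioned into blocks of sizes $n$ and $n'-n$. Then $\|E\|\le2n^2\tau$. Define
$$B=B_0+E_{12},\qquad Q=\Gamma-C_0+E_{22},$$
$$P=\begin{bmatrix}BQ^{-1}B^H&B\\B^H&Q\end{bmatrix},\qquad J=\begin{bmatrix}Y&B_0\\B_0^H&-C_0\end{bmatrix}.$$
For large $n$ we have $Q\succeq\frac13I$, so $P$ is positive semidefinite of rank $n'-n$. The norm bounds follow from those of Lemma 2.

By the resolvent identity and $\tau^{1/6}\le n^{-c_1/2-5}$,
$$\big\|BQ^{-1}B^H-B_0(\Gamma-C_0)^{-1}B_0^H\big\|=O\big(\|E\|\,\|B_0\|+\|E\|^2\big)=O\big(n^{2+c_1/2}\tau^{3/2}\big)=O(n^{-3}\rho).$$
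Condition on $E$ and $\Gamma$. The displayed difference shifts each coordinate of $\rho U_n$ by $O(n^{-3})$ times its range. Hence $\operatorname{off}(P)+\rho U_n$ is within total variation $O(1/n)$ of
$$\begin{bmatrix}\operatorname{off}\big(B_0(\Gamma-C_0)^{-1}B_0^H\big)+\rho U_n&B_0+E_{12}\\(B_0+E_{12})^H&-C_0+E_{22}\end{bmatrix}.$$
The upper left block is now independent of the other blocks. By (2) it may be replaced by $Y+E_{11}$. This yields $J+E$ and proves (3). $\blacksquare$

## Appendix E: Proof of Theorem 2

*Parameters.* Choose an integer $L$ with $(4/3)^L\ge2\gamma+1$. Then choose $0<\varepsilon'<1$ with $(1-\varepsilon/2)(1+\varepsilon')^L<1$. Put
$$n_0=\lceil p^{1-\varepsilon/2}\rceil,\qquad n_l=\lceil n_{l-1}^{1+\varepsilon'}\rceil\quad(0<l<L),\qquad n_L=q.$$
For large $p$, $n_{l-1}^{1+\varepsilon'}\le n_l\le n_{l-1}^2$ for every $1\le l\le L$.

Let $c_0$ be the constant of Lemma 3 for $\varepsilon'$, and set
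$$b=\lceil(c_0+10)\log_2p\rceil,\qquad\tau_l=2^{-3^l4^{L-l}b},\qquad\tau=\tau_L,\qquad\sigma=\tau^2.$$
Then $\tau_{l-1}=\tau_l^{4/3}$ and
$$\tau\le p^{-10},\qquad N\le\tau^{-3\gamma},\qquad\tau_0\le\tau^{2\gamma+1}.\tag{8}$$
All these quantities and their reciprocals are polynomially bounded in $p$.

*Iterating Lemma 3.* Let $(P_l,J_l)$, $1\le l\le L$, be independent pairs given by Lemma 3 with parameters $(n_{l-1},n_l,\tau_l)$. For every $l$, adding independent matrices to (3) gives
$$\sum_{i<l}J_i+\tau_{l-1}U_{n_{l-1}}+\sum_{i\ge l}\operatorname{off}(P_i)\ \approx\ \sum_{i\le l}J_i+\tau_lU_{n_l}+\sum_{i>l}\operatorname{off}(P_i).\tag{9}$$

Let $P=\sum_lP_l$ and $J=\sum_lJ_l$. Then $P\succeq0$ and
$$\operatorname{rank}P\le\sum_l(n_l-n_{l-1})=q-n_0.$$
The matrices $\Gamma$ of the different steps occupy disjoint diagonal blocks. Thus $P$ is within $o(1)$ of a diagonal matrix with entries in $[0,1]$.

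Let $\Theta$ be an independent $q\times q$ diagonal matrix with independent entries uniform on $[0,1]$. Define
$$M_0=2I+\tau\Theta+\operatorname{off}(P),\qquad M_1=M_0+\tau_0U_{n_0},\qquad M_2=2I+J+\tau(\Theta+U_q).$$
All three are within $o(1)$ of $2I$. Chaining (9) gives $M_1\approx M_2$.

*Embedding in the array.* Independently draw a Haar unitary $q\times q$ matrix $V$ and an $m\times q$ matrix $Z=\sigma G_2$, where $G_2$ is Gaussian conditioned on $\|G_2\|\le p$. This conditioning changes the law by $o(1)$. For $M$ near $2I$ put
$$S(M)=(M-I)^{1/2}\,V\,(I+2Z^HZ)^{1/2},\qquad A(M)=\begin{bmatrix}S(M)\\Z\end{bmatrix},$$
and $R(M)=A(M)A(M)^H+I$.

*The matrix $M_0$ gives the second scenario.* The matrix $M_0-P$ is diagonal, with entries in $[1-o(1),2+o(1)]$. Let $D'=\operatorname{diag}(M_0-P,\frac12I_m)$, and write $S=S(M_0)$. The lower right block of $R(M_0)-D'$ is $\frac12I+ZZ^H\succ0$. By the Woodbury identity, its Schur complement is
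$$SS^H-SZ^H\big(\tfrac12I+ZZ^H\big)^{-1}ZS^H+I-M_0+P=S(I+2Z^HZ)^{-1}S^H+I-M_0+P=P.$$
Hence $R(M_0)-D'$ is positive semidefinite, of rank at most $m+q-n_0=p-n_0$ and norm at most $2+o(1)$. Factoring it gives an admissible scenario with noise matrix $D'$ and at most $p-n_0$ sources.

*The matrix $M_2$ gives the first scenario.* Let $S_0=(M_2-I)^{1/2}V$, and let $A_0$ be $S_0$ with $m$ zero rows appended. Its singular values are $1+o(1)$.

Condition on $J$. Then $M_2$ is uniform on a cube of side $\tau$ in the $q^2$ real coordinates of a Hermitian matrix. For square complex matrices in polar form $S=X^{1/2}V$, Lebesgue measure is a constant multiple of Lebesgue measure in $X$ times Haar measure in $V$. This is the Jacobian underlying the complex Wishart density with $q$ degrees of freedom [27]. Thus $S_0$ is uniform on the set $\Omega$ of matrices $S$ for which $I+SS^H$ lies in the cube.

Fix $Z$ and a $q\times q$ matrix $G_1$ with $\|G_1\|\le p$. Consider the invertible affine maps
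$$S\mapsto S(I+2Z^HZ)^{1/2}\qquad\text{and}\qquad S\mapsto S+\sigma G_1.$$
Each has Jacobian $1+O(p^4\sigma^2)$ and, on $\Omega$, moves every coordinate of $SS^H$ by $O(p\sigma)$. Each therefore keeps all but a fraction $O(p^3\sigma/\tau)=o(1)$ of $\Omega$ inside $\Omega$, and changes the law of $S_0$ by $o(1)$ in total variation. Averaging over $J$, $Z$ and a Gaussian $G_1$ shows that $A(M_2)$ is within total variation $o(1)$ of $A_0+\sigma G$.

*Comparing the snapshots.* We have $\|R(M_0)-R(M_1)\|=O(\|M_0-M_1\|)=O(p\tau_0)$, and both matrices are at least $I$. By (8), the Kullback–Leibler divergence between the corresponding laws of $N$ snapshots is $O(Np^3\tau_0^2)=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$ as well.

Given polynomially many digits of $M$, a randomized circuit of polynomial size can generate the snapshots $A(M)s(t)+n(t)$, with $n(t)\sim\mathcal{CN}(0,I)$, to any polynomial number of digits. Since $n(t)$ is Gaussian, the digits read by a given efficient test are then correct except with probability $o(1)$. Thus $M_1\approx M_2$ implies that the test has advantage $o(1)$ between snapshots from $R(M_1)$ and snapshots from $R(M_2)$. This establishes properties 1–3.

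Finally, suppose that an efficient estimator counts $q$ sources with exponent $\gamma$, and consider the test that accepts when $\hat q=q$. By (C), it accepts the first scenario with probability at least $2/3$. Since $p-n_0<q$, by (F) it accepts the second with probability at most $1/3$. This contradicts property 3. $\blacksquare$
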